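\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,fullpage,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[Thm]{Definition}
\newtheorem{cond}[Thm]{Condition}
\newtheorem{rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\MC}{\mathsf{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}

\title[Even and odd spectra of centrosymmetric matrices]{Even and odd spectra of random centrosymmetric matrices; maximal correlation and independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

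\begin{document}

\begin{abstract}
The spectrum of a random centrosymmetric matrix of even order is the union of the spectra of two blocks, which are dependent unless the entries are Gaussian. We ask how strongly an arbitrary function of one spectrum can be correlated with an arbitrary function of the other. We assume that the entry $x$ is standardized and has a density satisfying a regularity condition and a tail condition; it need not be close to Gaussian. We prove that the largest possible correlation converges to $|\mu_4-2|/(\mu_4+2)$ for complex entries with $\E[x^2]=0$, and to $|\mu_4-3|/(\mu_4+5)$ for real entries, where $\mu_4=\E|x|^4$. Moreover, it converges to zero once either spectrum is divided by its Euclidean norm.

keywords: Centrosymmetric matrix, Maximal correlation, Asymptotic independence, Hoeffding decomposition.
\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a centrosymmetric matrix of order $n=2m$, that is, a matrix which is unchanged by a half turn about its center. It preserves the even vectors, $u_k=u_{n+1-k}$, and the odd vectors, $u_k=-u_{n+1-k}$ \cite{Wea}. We denote the two restrictions by $T_+$ and $T_-$, and their spectra by $\Lambda_+$ and $\Lambda_-$. The maximal correlation \cite{Ren} of two random elements $\xi$ and $\zeta$ is
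\[
\MC(\xi,\zeta)=\sup_{F,G}\Corr\big(F(\xi),G(\zeta)\big),
\]
where $F$ and $G$ range over all real measurable functions of finite positive variance. We are interested in $\MC(\Lambda_+,\Lambda_-)$ when $M$ is random. Let us first recall the related work.

For non-Hermitian matrices with i.i.d.\ entries, the central limit theorem (CLT) for linear eigenvalue statistics (LES) was proved by Rider and Silverstein \cite{RS} for analytic test functions, by Rider and Vir\'ag \cite{RV} for Gaussian entries, and by Cipolloni, Erd\H{o}s and Schr\"oder \cite{CES1,CES2} for smooth test functions and general entries. Jana and Rani \cite{JR1} obtained the circular law and the CLT with analytic test functions for random centrosymmetric matrices; see \cite{JR2} for real entries. They pointed out that the two blocks are dependent. Nevertheless, the variance in \cite{JR1} is exactly the one that independent blocks would give. The result closest to ours is their joint CLT for smooth LES of entrywise correlated matrices \cite{JR3}, which covers centrosymmetric matrices and involves a joint fourth cumulant.

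Spectra of dependent matrices have also been compared along the non-Hermitian Ornstein--Uhlenbeck flow \cite{BCH}, and at the level of finitely many eigenvalues for correlated Hermitian matrices \cite{Kol}. These results treat prescribed statistics, and therefore cannot bound a maximal correlation from above. Arbitrary eigenvalue tests were considered by Chen and Li \cite{CL}, for the different problem of distinguishing a symmetric matrix with added Gaussian noise from the GOE. The only upper bound that we know for our problem comes from Witsenhausen's tensorization theorem \cite{Wit}, by which $\MC(T_+,T_-)$ is the maximal correlation of one pair of entries. By the Kac--Bernstein theorem, this is a positive constant for every non-Gaussian entry law.

In this article, we find the limit of $\MC(\Lambda_+,\Lambda_-)$ for real or complex entries with a regular density and light tails (Condition \ref{cond}). The limit depends only on the fourth cumulant of the entries and vanishes exactly when that cumulant does. For example, it equals $1/5$ for entries uniform on a disc. Asymptotically, no two statistics are more correlated than the two sums $\sum|\lambda|^2$, and the dependence disappears when one of these sums is normalized away.

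We expand an arbitrary function of the spectrum in an orthogonal system indexed by graphs, as Janson \cite{Jan} did for statistics of random graphs. Orthogonal decompositions of this type were applied to maximal correlations in \cite{DKS}. For traces of polynomials, it is familiar that the fluctuations come from cycles and single edges \cite{AZ}. The new step is to obtain information of this kind for every square integrable function of the spectrum. Invariance under similarity gives linear relations between the coefficients, in the spirit of loop equations \cite{Joh}. Together with Bessel's inequality, these relations remove the unwanted coefficients and give a sharp bound on the remaining ones. Neither the upper bound nor the independence statement uses any estimate on eigenvalues or singular values of the blocks.

\section{Notations and layout}

The results are stated in Section \ref{sec:main}. Section \ref{sec:red} reduces the computation of covariances to a statement about one block. Section \ref{sec:id} derives the similarity relations, and Section \ref{sec:ind} uses them to prove that statement and the asymptotic independence. The maximal correlation is calculated in Section \ref{sec:calc}. Quoted results and examples of entry laws are collected in the Appendix.

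The entries take values in $\K=\mathbb{R}$ or $\mathbb{C}$. We put $\gamma=2$ in the real case and $\gamma=1$ in the complex case. The symbol $\partial$ means $d/dy$ on $\mathbb{R}$ and the Wirtinger derivative $\partial/\partial y$ on $\mathbb{C}$, so that $\partial|y|^2=\gamma\bar y$. For a finite multiset $\Lambda\subset\mathbb{C}$, we write $\|\Lambda\|^2=\sum_{\lambda\in\Lambda}|\lambda|^2$ and $\widetilde\Lambda=\Lambda/\|\Lambda\|$.

Words are finite strings in two letters $a,b$. The length of $w$ is $|w|$, and $\emptyset$ is the empty word. The words $b^{-1}w$ and $wb^{-1}$ are obtained by deleting an initial, respectively a final, letter $b$. If there is no such letter, the term containing this symbol is zero. Constants $C$ do not depend on $m$.

\section{Main result}\label{sec:main}

\begin{defn}[The two blocks]
Let $n=2m$ and $M=n^{-1/2}[x_{ij}]_{n\times n}$, where the $x_{ij}$ with $i\le m$ are independent copies of a random variable $x$, and $x_{n+1-i,n+1-j}=x_{ij}$. The restrictions of $M$ to the even and odd vectors have the matrices
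\[
T_\pm=\frac{1}{\sqrt m}\,[y^\pm_{ij}]_{m\times m},\qquad y_{ij}^\pm=\frac{x_{ij}\pm x_{i,n+1-j}}{\sqrt2}.
\]
We denote by $\Lambda_\pm$ the multiset of eigenvalues of $T_\pm$.
\end{defn}

The pairs $(y_{ij}^+,y_{ij}^-)$ are independent copies of $(y^+,y^-)$, where $y^\pm=(x\pm x')/\sqrt2$ and $x'$ is an independent copy of $x$.

\begin{cond}\label{cond}
The law of $x$ does not depend on $n$ and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item All moments are finite, $\E[x]=0$ and $\E|x|^2=1$. If $\K=\mathbb{C}$, then $\E[x^2]=0$.
\item $x$ has a bounded density on $\K$. The densities $p_\pm$ of $y^\pm$ are locally Lipschitz, the sets $\{p_\pm>0\}$ are connected, and $\int_{\{p_\pm>0\}} |y|^k|\nabla p_\pm|^2/p_\pm<\infty$ for every $k\ge0$.
\item The joint density $p_{+-}$ of $(y^+,y^-)$ satisfies
\[
\iint_{\{p_+(s)p_-(t)>0\}} \frac{p_{+-}(s,t)^2}{p_+(s)\,p_-(t)}\,ds\,dt<\infty .
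\]
\end{enumerate}
\end{cond}

By Lemma \ref{lem:ex}, properties (ii) and (iii) hold for every $C^1$ density $e^{-V}$ such that $V(x)\sim c|x|^\alpha$ at infinity with $\alpha>1$ and $\nabla V$ grows polynomially. This includes any bounded variable plus an arbitrarily small multiple of an independent standard Gaussian. They also hold for the uniform law on a disc.

Let $\kappa=\E|x|^4-1-\gamma$ be the fourth cumulant of $x$, and define
\[
\rho=\frac{\kappa}{4\gamma+\kappa}=
\begin{cases}
\dfrac{\E|x|^4-2}{\E|x|^4+2}&\text{if }\K=\mathbb{C},\\[3mm]
\dfrac{\E[x^4]-3}{\E[x^4]+5}&\text{if }\K=\mathbb{R}.
\end{cases}
\]
Fix a real $f\in C_c^\infty(\mathbb{C})$ with $f(z)=|z|^2$ for $|z|\le2$, and let
\[
Z_\pm=\sum_{\lambda\in\Lambda_\pm}f(\lambda)-\E\sum_{\lambda\in\Lambda_\pm}f(\lambda).
\]

\begin{Thm}\label{thm}
Assume Condition \ref{cond}, and let $n=2m\to\infty$.
\begin{enumerate}[label=(\alph*)]
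\item $\MC(\Lambda_+,\Lambda_-)\to|\rho|$, and $\Corr(Z_+,Z_-)\to\rho$.
\item $\MC(\widetilde\Lambda_+,\Lambda_-)\to0$ and $\MC(T_+,\widetilde\Lambda_-)\to0$.
\end{enumerate}
\end{Thm}

Thus, when $\kappa=0$, all events $A_\pm$ determined by $\Lambda_\pm$ satisfy
\[
|\PP(A_+\cap A_-)-\PP(A_+)\PP(A_-)|\le o(1)\sqrt{\PP(A_+)\PP(A_-)},
\]
uniformly. For any $\kappa$, the same holds if one of the events is invariant under dilations, such as an event about the arguments of the eigenvalues or the number of real eigenvalues. Note that the second limit in (b) allows any function of the whole even block. The normalization in (b) moves the eigenvalues only by $O(1/m)$ in probability, up to a deterministic factor, and this gives the following application.

\begin{cor}\label{cor}
Assume Condition \ref{cond} with $\K=\mathbb{C}$, and put $\ell_m=\log m-2\log\log m-\log2\pi$. For every $t\in\mathbb{R}$, the spectral radius $r(M)$ satisfies, as $n=2m\to\infty$,
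\[
\PP\left(r(M)\le1+\sqrt{\frac{\ell_m}{4m}}+\frac{t}{\sqrt{4m\ell_m}}\right)\to\exp(-2e^{-t}).
\]
\end{cor}

\begin{rem}
Part (a) needs some assumption on regularity and some assumption on the tails. In each of the following examples, $\MC(\Lambda_+,\Lambda_-)=1$ for every $m$.

First, let $x=0$ with probability $1/2$, and otherwise let $x$ be uniform on $\sqrt2\,\{\pm1,\pm\ii\}$. Then (i) holds and $\kappa=0$. However, $\sqrt m\Tr T_+$ and $\sqrt m\Tr T_-$ are Gaussian integers with the same nonconstant residue modulo $2$.

Second, let $x$ be real and standardized, with density proportional to $\exp(-(1+cx^2)^{\alpha/2})$, where $0<\alpha<1$. Then (i) and (ii) hold. We have $\Tr T_\pm=U\pm U'$, where $U,U'$ are i.i.d., symmetric, and in the subexponential class of heavy-tailed laws. Hence the two events $\{|U\pm U'|>t\}$ and their intersection all have probability $(2+o(1))\PP(|U|>t)$ as $t\to\infty$. The correlation of their indicators tends to one.
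\end{rem}

\section{Expansion and reduction}\label{sec:red}

Condition \ref{cond} is assumed from now on. In the identity $|y^\pm|^2=\frac12(|x|^2+|x'|^2)\pm\Re(x\bar{x}')$, the two terms are uncorrelated and have variances $(\gamma+\kappa)/2$ and $\gamma/2$. Therefore
\begin{equation}\label{eq:v}
v:=\Var|y^\pm|^2=\gamma+\frac\kappa2,\qquad \Cov(|y^+|^2,|y^-|^2)=v-\gamma,\qquad \rho=\frac{v-\gamma}{v+\gamma}.
\end{equation}
In particular, $v>0$ and $|v-\gamma|\le v$.

\subsection{One pair of entries}

\begin{lemma}\label{lem:svd}
There are finite or countable orthonormal systems $(h_\alpha^\pm)$ of real centered functions in $L^2(p_\pm)$, and numbers $s_\alpha\in(0,1)$ with $\sum s_\alpha^2<\infty$, such that
\[
\E[F(y^+)G(y^-)]=\E[F]\,\E[G]+\sum_\alpha s_\alpha\,\E[Fh_\alpha^+]\,\E[Gh_\alpha^-]
\]
for all square integrable $F,G$. Moreover, every $h_\alpha^-$ is orthogonal to $y^-$ and $\overline{y^-}$.
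\end{lemma}

\begin{proof}
By (iii), the operator $F\mapsto\E[F(y^+)\mid y^-]$ on centered functions is Hilbert--Schmidt. Take its singular value decomposition; then $0<s_\alpha\le1$. Exchanging $x$ and $x'$ shows that $(y^+,-y^-)$ has the same law as $(y^+,y^-)$. Hence $y^-$ is symmetric and each $h^-_\alpha$ is even, which gives the last assertion.

Suppose that $s_\alpha=1$. Then $h_\alpha^+(y^+)=h_\alpha^-(y^-)$ almost surely, so $\mathbf 1_{B_+}(y^+)=\mathbf 1_{B_-}(y^-)$ almost surely for some sets $B_\pm$ of probability in $(0,1)$. The density of $x$ is in $L^2$, so $s\mapsto p_{+-}(s,\cdot)$ is continuous in $L^1$. Consequently $\PP(y^-\in B_-\mid y^+=s)$ is continuous on the connected open set $\{p_+>0\}$. It equals $\mathbf 1_{B_+}(s)$ almost everywhere there, which is impossible.
\end{proof}

\subsection{Coefficients of a spectral function}
Let $y$ be either $y^+$ or $y^-$, let $p$ be its density, and let $Y=[y_{ij}]_{m\times m}$.

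\begin{defn}[Monomials and free edges]
A monomial is a product $\Phi=\prod_{e\in\Gamma}h_e(y_e)$, where $\Gamma\subset\mathbb{N}^2$ is finite and the labels $h_e\in L^2(p)$ are centered. We view $\Gamma$ as a directed graph without isolated vertices, with loops allowed, and write $|\Phi|$ for its number of vertices. An edge is \emph{free} if it is not a loop and shares no vertex with any other edge.
\end{defn}

For an injection $\pi$ of the vertices, let $\Phi^\pi=\prod_e h_e(y_{\pi(e)})$. Put $S_m(\Phi)=m^{-|\Phi|/2}\sum_\pi\Phi^\pi$, summing over all injections into $\{1,\dots,m\}$. Monomials on different edge sets are orthogonal. Hence
\[
\E\big[S_m(\Phi)\overline{S_m(\Psi)}\big]\to\langle\Phi,\Psi\rangle:=\sum_{\pi}\E\big[\Phi\overline{\Psi^\pi}\big],
\]
where $\pi$ now runs over the isomorphisms from the directed graph of $\Psi$ to that of $\Phi$. Let $\mathcal H$ be the Hilbert space generated by the monomials under this positive semidefinite form.

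A \emph{spectral sequence} is a sequence $g=(g_m)$ of complex Borel functions of the eigenvalue multiset of $Y$, with $\sup_m\E|g_m|^2<\infty$. To avoid extracting subsequences, we fix a free ultrafilter on $\mathbb{N}$ and write $\lim_m$ for the limit along it. Recall that the limit points of a bounded sequence are its limits along free ultrafilters. Since $g_m$ is invariant under relabeling the vertices, we have $\E[g_m\Phi]=O(m^{-|\Phi|/2})$, and we may define
\[
\hat g(\Phi):=\lim_m m^{|\Phi|/2}\,\E[g_m\Phi]=\lim_m\E[g_mS_m(\Phi)].
\]
This extends to a linear functional on $\mathcal H$ with $\|\hat g\|^2\le\lim_m\E|g_m|^2$. It is linear and continuous in each label. If finitely many monomials $\Psi_\nu$ lie in a closed subspace $\mathcal H'$, then
\begin{equation}\label{eq:bessel}
\sum_\nu|\hat g(\Psi_\nu)|^2\le\big\|\hat g|_{\mathcal H'}\big\|^2\,\max_\nu\sum_{\nu'}|\langle\Psi_\nu,\Psi_{\nu'}\rangle|,
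\end{equation}
because the last factor bounds the norm of the Gram matrix.

The following proposition is the main step. It is proved in Section \ref{sec:ind}.

\begin{prop}\label{prop:van}
Let $g$ be a spectral sequence, and let $e$ be an edge of a monomial $\Phi$, with label $h$. Then $\hat g(\Phi)=0$ in each of the following cases.
\begin{enumerate}[label=(\Alph*)]
\item The edge $e$ is not free, and $\E[h(y)y]=\E[h(y)\bar y]=0$.
\item The edge $e$ is free, and $\E[h(y)|y|^2]=0$.
\end{enumerate}
\end{prop}

Let $\Delta_r$ be a monomial made of $r$ free edges, each labeled by $|y|^2-1$, and put
\[
t_r(g)=v^{-r}\hat g(\Delta_r),\qquad\text{so that }t_0(g)=\lim_m\E[g_m].
\]
If $\Phi$ is made of $r$ free edges with labels $h_1,\dots,h_r$, then by (B) each label can be replaced by its projection onto $|y|^2-1$. Thus
\begin{equation}\label{eq:free}
\hat g(\Phi)=t_r(g)\prod_{k=1}^r\E[h_k(y)|y|^2].
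\end{equation}

\subsection{The covariance formula}

\begin{prop}\label{prop:cov}
Let $G$ be a spectral sequence of the odd block. If $F$ is a spectral sequence of the even block, then
\begin{equation}\label{eq:cov}
\lim_m\E[F_mG_m]=\sum_{r\ge0}\frac{(v-\gamma)^r}{r!}\,t_r(F)\,t_r(G).
\end{equation}
If $t_r(G)=0$ for all $r\ge0$, then $\lim_m\E[F_mG_m]=0$ for every $L^2$-bounded sequence of functions $F_m$ of $T_+$.
\end{prop}

\begin{proof}
Tensorizing Lemma \ref{lem:svd} over the $m^2$ independent pairs gives
\[
\E[F_mG_m]=\sum_{\Gamma\subset\{1,\dots,m\}^2}\ \sum_{\alpha=(\alpha_e)_{e\in\Gamma}}\Big(\prod_{e\in\Gamma}s_{\alpha_e}\Big)\,\E[F_m\Phi_\alpha^+]\,\E[G_m\Phi_\alpha^-],\qquad \Phi_\alpha^\pm=\prod_{e\in\Gamma}h^\pm_{\alpha_e}(y_e^\pm).
\]
Both systems $(\Phi_\alpha^\pm)$ are orthonormal. Hence the terms with $\prod s_{\alpha_e}\le\epsilon$ contribute at most $\epsilon\|F_m\|_2\|G_m\|_2$. Since $\max s_\alpha<1$ and only finitely many $s_\alpha$ exceed $\epsilon$, the other terms belong to finitely many isomorphism types of labeled graphs, independently of $m$. A type with $N$ vertices and $d$ automorphisms occurs $(1+o(1))m^N/d$ times.

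By Lemma \ref{lem:svd} and Proposition \ref{prop:van}(A), we have $\hat G(\Phi^-_\alpha)=0$ unless all edges are free. If all $t_r(G)$ vanish, then \eqref{eq:free} gives $\hat G(\Phi_\alpha^-)=0$ for every type. The sum of $|\E[G_m\Phi_\alpha^-]|^2$ over each type then has limit zero, and the second assertion follows from the Cauchy--Schwarz inequality.

If $F$ is spectral, we take the limit in $m$ and then let $\epsilon\to0$. The resulting series converges absolutely, by the Cauchy--Schwarz and Bessel inequalities. By \eqref{eq:free}, the types with $r$ free edges contribute
\[
\frac{t_r(F)t_r(G)}{r!}\Big(\sum_\alpha s_\alpha\,\E\big[h_\alpha^+|y^+|^2\big]\,\E\big[h_\alpha^-|y^-|^2\big]\Big)^r.
\]
The inner sum equals $v-\gamma$ by Lemma \ref{lem:svd} and \eqref{eq:v}.
\end{proof}

\section{Similarity relations for spectral functions}\label{sec:id}

Let $\mathcal T$ be the space of locally Lipschitz functions $\psi:\K\to\mathbb{C}$ such that $\psi$ and $\nabla\psi$ grow at most polynomially. A monomial is \emph{regular} if its labels lie in $\mathcal T$. Define
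\[
\sigma=-\frac{\partial p}{p},\qquad \delta\psi=-\frac{\partial(p\psi)}{p}=\sigma\psi-\partial\psi .
\]
By (i) and (ii), $\delta\psi\in L^2(p)$ and
\begin{equation}\label{eq:ibp}
\E[\varphi\,\delta\psi]=\E[\psi\,\partial\varphi]\qquad\text{for }\varphi,\psi\in\mathcal T.
\end{equation}
In particular, $\delta\psi$ is centered. We write $\delta_{ij}$ for $\delta$ acting on the variable $y_{ij}$. If $\Phi$ is regular, then $\delta_{ij}\Phi$ is again a monomial. Indeed, either the label $h$ of $(i,j)$ is replaced by $\delta h$, or the edge $(i,j)$ is added with label $\sigma$. For a spectral sequence $g$, put
\[
\omega(\Phi;i,j)=\hat g(\delta_{ij}\Phi).
\]

Let $\mathbf p$ be the density of $Y$, and let $L$ be a real-linear map on $\K^{m\times m}$. For regular $\Phi$, the function $\Phi\mathbf p$ is locally Lipschitz, and both $\Phi\mathbf p$ and $|Y|\,|\nabla(\Phi\mathbf p)|$ are integrable. We may therefore change variables and differentiate in $L^1$. For every bounded measurable $g_m$, this gives
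\begin{equation}\label{eq:flow}
\frac{d}{dt}\Big|_{t=0}\E\big[g_m(e^{tL}Y)\,\Phi\big]=-\int g_m\operatorname{div}(\Phi\,\mathbf p\,LY)\,dY.
\end{equation}

\begin{lemma}\label{lem:ward}
Let $\Phi$ be a regular monomial, let $i,j\in\mathbb{N}$, and let $k$ be a new vertex. Then
\[
\omega(\Phi y_{jk};i,k)+B_j=\omega(\Phi y_{ki};k,j)+B'_i,
\]
where $B_j$ and $B_i'$ are zero except in the following situations.
\begin{itemize}
\item If $i\ne j$ and the only edge of $\Phi$ at $j$ is $(j,j')$, with $j'\neq j$ and label $h$, then $B_j=\E[yh]\,\omega(\Phi';i,j')$.
\item If $i\ne j$ and the only edge of $\Phi$ at $i$ is $(i',i)$, with $i'\ne i$ and label $h$, then $B'_i=\E[yh]\,\omega(\Phi';i',j)$.
\end{itemize}
In each case, $\Phi'$ is $\Phi$ with that edge deleted.
\end{lemma}

\begin{proof}
Let $E_{ij}$ be the matrix unit. The function $g_m$ is constant along the flow $Y\mapsto e^{tzE_{ij}}Ye^{-tzE_{ij}}$ for every $z\in\K$. Apply \eqref{eq:flow} with $z=1$. In the complex case, also apply it with $z=\ii$, and combine the two identities to remove the derivatives in the conjugate variables. We obtain
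\begin{equation}\label{eq:exact}
\sum_{k=1}^m\E\big[g_m\,\delta_{ik}(\Phi y_{jk})\big]=\sum_{k=1}^m\E\big[g_m\,\delta_{kj}(\Phi y_{ki})\big].
\end{equation}
This holds first for bounded $g_m$, and then for $g_m\in L^2$ by truncation.

Let $W$ consist of $i$, $j$ and the vertices of $\Phi$. Multiply \eqref{eq:exact} by $m^{(|W|-1)/2}$, and consider the left side. The $m-|W|$ terms with $k\notin W$ are equal and involve a monomial with $|W|+1$ vertices. Their sum has the limit $\omega(\Phi y_{jk};i,k)$.

Now let $k\in W$. Then $\Phi y_{jk}$ is a regular monomial containing the edge $(j,k)$, plus the term $\E[yh]\Phi'$ if $(j,k)$ is already an edge of $\Phi$ with label $h$. After $\delta_{ik}$ is applied, the first monomial has vertex set $W$, and so it contributes $O(m^{-1/2})$. The same is true of the second one, unless the vertex $j$ has disappeared. This happens exactly when $j\notin\{i,k\}$ and $(j,k)$ was the only edge at $j$, and then the term has the limit $B_j$. The right side is treated in the same way.
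\end{proof}

\begin{defn}[Chains]
The chain spelling $w=w_1\cdots w_l$ along the vertices $k_0\to k_1\to\cdots\to k_l$ is the product whose $s$th factor is $y_{k_{s-1}k_s}$ if $w_s=a$, and $\overline{y_{k_sk_{s-1}}}$ if $w_s=b$. The vertices are distinct, except that $k_l=k_0$ for a \emph{closed} chain.
\end{defn}

Suppose that $j$ is the last vertex of a nonempty chain and lies on no other edge. Multiplication by $y_{jk}$ appends the letter $a$. The term $B_j$ vanishes if the last letter is $a$, and otherwise it deletes the last letter $b$, with the factor $\E|y|^2=1$. In the same way, at the first vertex $i$ of a chain, $y_{ki}$ prepends $a$ and $B_i'$ deletes an initial $b$.

\section{Proof of the asymptotic independence}\label{sec:ind}

We attach chains to the two ends of an edge. Lemma \ref{lem:ward} then becomes a recursion, and \eqref{eq:bessel} becomes a growth bound. We first show that these two properties force the initial coefficient to vanish.

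\subsection{A uniqueness lemma}

\begin{lemma}\label{lem:unique}
Let $\omega(u,w)$ be a complex function of two words such that
\begin{equation}\label{eq:rec}
\omega(u,wa)+\omega(u,wb^{-1})=\omega(au,w)+\omega(b^{-1}u,w)\qquad\text{for all }u,w,
\end{equation}
and
\begin{equation}\label{eq:growth}
\sum_{u,w}\frac{|\omega(u,w)|^2}{1+|u|+|w|}<\infty.
\end{equation}
Then $\omega(\emptyset,\emptyset)=0$.
\end{lemma}

\begin{proof}
On the Hilbert space having the words as an orthonormal basis, let $cu=au+b^{-1}u$. This is the circular operator of Lemma \ref{lem:circ}. Let $\mathcal M$ be the von Neumann algebra that it generates. We write $\tau$ for the trace on $\mathcal M$ and on its tensor powers. An element $X\in\mathcal M\otimes\mathcal M$ is identified with the vector $X(\emptyset\otimes\emptyset)$, whose coefficients we denote by $X(u,w)$; the second word is read backwards. Put
\[
A=c\otimes1-1\otimes c,\qquad \|X\|_*^2=\sum_{u,w}(1+|u|+|w|)\,|X(u,w)|^2 .
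\]
By \eqref{eq:growth}, the functional $\omega(X)=\sum\omega(u,w)X(u,w)$ is bounded for $\|\cdot\|_*$. By \eqref{eq:rec}, $\omega(AX)=0$ whenever $X$ has finitely many nonzero coefficients.

For $\eta>0$, let $P=(AA^*+\eta)^{-1}$ and $Q=(A^*A+\eta)^{-1}$. Since $\|A\|\le4$,
\begin{equation}\label{eq:neu}
P=\sum_{d\ge0}(16+\eta)^{-d-1}(16-AA^*)^d .
\end{equation}
The $d$th term has degree at most $2d$ and exponentially small norm. So this series, and its product with $AA^*$, converge for $\|\cdot\|_*$. From $1-\eta P=AA^*P$, we get
\[
\omega(\emptyset,\emptyset)=\omega(\eta P).
\]
We show that $\|\eta P\|_*^2\le3$, and that $\eta P\to0$ in the unweighted norm as $\eta\to0$. Then $\eta P\to0$ weakly for $\|\cdot\|_*$, and the lemma follows.

\emph{Step 1: the uniform bound.} We use Voiculescu's free difference quotients \cite{V98}. These are the derivations $D,\bar D$ from the polynomials in $c,c^*$ to their tensor square such that $Dc=\bar Dc^*=1\otimes1$ and $Dc^*=\bar Dc=0$. Identify each word with the polynomial that produces it from $\emptyset$. Using $au=cu-b^{-1}u$ and $bu=c^*u-a^{-1}u$, induction on the length gives
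\[
Du=\sum_{u=u'au''}u'\otimes u'',\qquad \bar Du=\sum_{u=u'bu''}u'\otimes u''.
\]
Let $D$ and $\bar D$ act on the first factor of $\mathcal M\otimes\mathcal M$. For polynomial $X$, it follows that
\begin{equation}\label{eq:energy}
\sum_{u,w}|u|\,|X(u,w)|^2=\|DX\|_2^2+\|\bar DX\|_2^2,\qquad \tau\big((c\otimes1)X\big)=\tau(\bar DX).
\end{equation}
Write $X_{13}$ and $X_{23}$ for the copies of $X$ in the indicated factors of $\mathcal M^{\otimes3}$. Then $D(XX')=X_{13}\,DX'+DX\,X'_{23}$, and likewise for $\bar D$. The series \eqref{eq:neu} can be differentiated term by term in operator norm. Hence \eqref{eq:energy} applies to $P$ and $A^*P$, and
\[
DP=-P_{13}(A^*P)_{23},\qquad \bar DP=-(PA)_{13}P_{23},\qquad \bar D(A^*P)=\eta\,Q_{13}P_{23}.
\]
For the last identity, we used $1-A^*PA=\eta Q$.

Let $\mathcal E=\tau\otimes\mathrm{id}$, so that $\tau(X_{13}X'_{23})=\tau(\mathcal E(X)\mathcal E(X'))$. Since $P^2\le P/\eta$ and $A^*P^2A=A^*AQ^2\le Q$, we have
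\[
\|DP\|_2^2=\|\bar DP\|_2^2=\tau\big(\mathcal E(P^2)\,\mathcal E(A^*P^2A)\big)\le\frac1\eta\,\tau\big(\mathcal E(P)\mathcal E(Q)\big)=\frac1{\eta^2}\,\tau\big((c\otimes1)A^*P\big).
\]
The last equality is the second identity of \eqref{eq:energy} for $X=A^*P$. Therefore
\[
\sum_{u,w}|u|\,|\eta P(u,w)|^2\le2\tau\big((c\otimes1)A^*P\big).
\]
Exchanging the two tensor factors turns $A$ into $-A$ and fixes $P$. So the same sum with the weight $|w|$ is at most $-2\tau((1\otimes c)A^*P)$. Adding the two bounds, we obtain
\[
\|\eta P\|_*^2\le1+2\tau(AA^*P)\le3 .
\]

\emph{Step 2: the limit.} As $\eta\to0$, $\eta P$ converges in $L^2(\tau)$ to the projection $\Pi$ onto $\ker A^*$. Let $H,H'$ be independent $d\times d$ complex Ginibre matrices with entries of variance $1/d$ and with eigenvalues $\lambda_k,\lambda'_l$. Put $A_d=H\otimes I-I\otimes H'$. By Lemma \ref{lem:circ}, the expected moments of $A_dA_d^*$ converge to those of $AA^*$. Hence
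\begin{align*}
\tau\big(\log(AA^*+\eta)\big)&=\lim_{d\to\infty}\frac1{d^{2}}\,\E\log\det(A_dA_d^*+\eta)\\
&\ge\limsup_{d\to\infty}\frac2{d^{2}}\,\E\sum_{k,l}\log|\lambda_k-\lambda'_l|\ge\lim_{d\to\infty}\frac2d\,\E\log|\det H|=-1 .
\end{align*}
The second inequality holds because $e^{\ii\theta}H'$ has the same law as $H'$, and the mean of $\log|\lambda-e^{\ii\theta}\lambda'|$ over $\theta$ is at least $\log|\lambda|$. It follows that $\tau(\Pi)\log\eta+\log(16+\eta)\ge-1$ for all $\eta>0$. Thus $\tau(\Pi)=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:van}}

\begin{lemma}\label{lem:three}
Let $\Phi$ be a regular monomial and $e_0=(i_0,j_0)$. Then $\omega(\Phi;i_0,j_0)=0$ in each of the following cases.
\begin{enumerate}
\item $e_0$ is an edge of $\Phi$ which is not free.
\item $e_0$ is a free edge of $\Phi$, and its label $\psi$ satisfies $\E[\psi\bar y]=0$.
\item $i_0\neq j_0$, and neither of them is a vertex of $\Phi$.
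\end{enumerate}
\end{lemma}

\begin{proof}
Using new vertices, multiply $\Phi$ by a chain spelling $u$ from $i$ to $i_0$, and by a chain spelling $w$ from $j_0$ to $j$. Here $i=i_0$ if $u=\emptyset$, and $j=j_0$ if $w=\emptyset$. Call the product $\Phi_{u,w}$, and put $\omega(u,w)=\omega(\Phi_{u,w};i,j)$.

If $w=\emptyset$, then $B_j=0$ in Lemma \ref{lem:ward}, because $j_0$ either carries the incoming edge $e_0$ or carries no edge. Similarly, $B_i'=0$ if $u=\emptyset$. Hence Lemma \ref{lem:ward} gives \eqref{eq:rec}, and it remains to verify \eqref{eq:growth}.

Let $l=|u|+|w|$ be large. Then $\omega(u,w)=\hat g(\Psi_{u,w})$, where $\Psi_{u,w}=\Phi_{u,w}\,\sigma(y_{ij})$. The graph of $\Psi_{u,w}$ is that of $\Phi$, together with a path of $l+1$ edges joining $j_0$ to $i_0$ through $l$ new vertices. We claim that
\begin{equation}\label{eq:row}
\sum_{|u'|+|w'|=l}|\langle\Psi_{u,w},\Psi_{u',w'}\rangle|\le C(l+1),
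\end{equation}
with $C$ independent of $u,w$ and $l$. Monomials with different numbers of edges are orthogonal in $\mathcal H$. So \eqref{eq:row} and \eqref{eq:bessel} imply \eqref{eq:growth}.

Each triple $(u',w',\pi)$, with $\pi$ an isomorphism, contributes at most $\|\Phi\|_2^2\|\sigma\|_2^2$ to \eqref{eq:row}. Let $W$ consist of $i_0$, $j_0$ and the vertices of $\Phi$. Once $\pi|_W$ is given, the added path can be mapped in at most two ways. There are then $l+1$ choices of $|w'|$, and the directions of the edges determine $u'$ and $w'$. So it suffices to bound the number of restrictions $\pi|_W$ that occur in nonzero terms. For large $l$, the component containing the added path is mapped to the corresponding component, and the remaining components have bounded size. We consider the long component in each case.

\textbf{Case 1.} The component of $e_0$ in $\Phi$ is connected and has bounded size. It contains a vertex whose degree in $\Psi_{u',w'}$ is at least three, where a loop counts twice. The graph of $\Psi_{u,w}$ has bounded degrees and a bounded number of such vertices. So there are boundedly many restrictions.

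\textbf{Case 2.} The long component is a cycle. We show that in a nonzero term, $e_0$ is mapped to $e_0$ or to $(i,j)$. It cannot be mapped to a chain edge labeled $y$, since $\E[\psi\bar y]=0$. This settles the real case. In the complex case, orient both cycles along $e_0$. Chain edges labeled $y$ point forwards, and those labeled $\bar y$ point backwards. For $l\ge3$, some chain edge is mapped to a chain edge, and their labels must agree because $\E[y^2]=0$. Hence $\pi$ preserves the orientation, and $e_0$ cannot be mapped to a chain edge labeled $\bar y$ either.

\textbf{Case 3.} The long component is a path with ends $i_0$ and $j_0$, so $\pi$ preserves $\{i_0,j_0\}$.

This proves \eqref{eq:row}, and Lemma \ref{lem:unique} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:van}]
By continuity, we may assume that all labels other than $h$ lie in $\mathcal T$. Keeping them fixed, we have $\hat g(\Phi)=\E[h\vartheta]$ for all centered $h$, with some $\vartheta\in L^2(p)$. Conjugating $g$ and the fixed labels replaces $\vartheta$ by $\bar\vartheta$.

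Suppose that $e$ is not free. By case (1) of Lemma \ref{lem:three}, $\E[\vartheta\,\delta\psi]=0$ for centered $\psi\in\mathcal T$. Hence $\E[\vartheta\,\delta\psi]=c_1\E[\psi]$ for all $\psi\in\mathcal T$, with a constant $c_1$. Take $\psi=\chi/p$ with $\chi\in C_c^\infty(\{p>0\})$. This gives $\partial\vartheta=c_1$ on $\{p>0\}$ in the sense of distributions. In the same way, $\partial\bar\vartheta$ is constant. Since $\{p>0\}$ is connected, $\vartheta$ is a linear combination of $1$, $y$ and $\bar y$. This proves (A).

Suppose that $e$ is free, and let $\psi\in\mathcal T$ satisfy $\E[\psi\bar y]=0$. Case (2) applies to $\psi-\E[\psi]$, and case (3) applies to the constant $\E[\psi]$. Thus $\E[\vartheta\,\delta\psi]=0$. As above, we get $\partial\vartheta=c_1\bar y$ and $\partial\bar\vartheta=c_2\bar y$. In the complex case, the mixed second derivatives show that $c_1=\bar c_2$. So in both cases $\vartheta$ is a linear combination of $1$ and $|y|^2$. This proves (B).
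\end{proof}

\subsection{Dilations and the proof of Theorem \ref{thm}(b)}

\begin{lemma}\label{lem:dil}
Let $g$ be a spectral sequence. Suppose that $\dot g_m(Y)=\frac{d}{dt}g_m(e^tY)|_{t=0}$ exists for every $Y$, and that $|\dot g_m|\le Cm$. Suppose also that either each $g_m$ is bounded, or each $\dot g_m$ is zero. Then
\[
t_{r+1}(g)=t_r\Big(\frac{\dot g}{2m}\Big)\qquad\text{for all }r\ge0 .
\]
\end{lemma}

\begin{proof}
For $\psi\in\mathcal T$, let $\mathsf d\psi=-\operatorname{div}(\psi\,p\,y)/p$, where $y$ is viewed as the radial vector field on $\K$. Then $\mathsf d\psi$ is a centered function in $L^2(p)$, and $\E[|y|^2\,\mathsf d1]=2$. Taking $L$ to be the identity in \eqref{eq:flow}, we get
\[
\E[\dot g_m\Delta_r]=\sum_{e\in\{1,\dots,m\}^2}\E[g_m\,\mathsf d_e\Delta_r].
\]
If $\dot g_m=0$, this extends to unbounded $g_m$ by truncation. Multiply by $m^{r-1}$. The left side has the limit $2v^rt_r(\dot g/2m)$. On the right side, $(1+o(1))m^2$ edges $e$ add two new vertices, and by \eqref{eq:free} they contribute $2v^rt_{r+1}(g)$ in the limit. The $O(m)$ edges that add one vertex contribute $O(m^{-1/2})$, and the $O(1)$ remaining edges contribute $O(m^{-1})$.
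\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(b)]
A function of $\widetilde\Lambda_\pm$ is invariant under dilations. For a centered spectral sequence of such functions, Lemma \ref{lem:dil} gives $t_r=0$ for all $r\ge0$. Choose real centered $F_m,G_m$ of variance one whose correlation is within $1/m$ of the supremum. The first assertion of Proposition \ref{prop:cov} gives $\lim_m\MC(\widetilde\Lambda_+,\Lambda_-)=0$, and the second gives $\lim_m\MC(T_+,\widetilde\Lambda_-)=0$. The ultrafilter was arbitrary, so these are ordinary limits.
\end{proof}

\section{Calculation of the maximal correlation}\label{sec:calc}

In view of \eqref{eq:cov}, we have to find how large the numbers $t_r(g)$ can be.

\begin{prop}\label{prop:sharp}
Every spectral sequence $g$ satisfies
\[
\sum_{r\ge1}\frac{v^{r-1}(v+\gamma r)}{r!}\,|t_r(g)|^2\le\lim_m\E|g_m|^2 .
\]
\end{prop}

Bessel's inequality for the monomials $\Delta_r$ alone would give this with $v$ in place of $v+\gamma r$. The improvement comes from closed chains: a spectral function that is correlated with $\sum|y_{ij}|^2$ has to be correlated with closed chains of every even length.

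\subsection{Coefficients of closed chains}
Fix $r\ge1$. All chains below are vertex-disjoint from $\Delta_{r-1}$. Call a word \emph{balanced} if it has equally many letters $a$ and $b$. For a balanced word $w$ with $|w|\ge4$, let $C_w$ be a closed chain spelling $w$, and put
\[
\beta(w)=\hat g(\Delta_{r-1}C_w),\qquad \beta(ab)=\beta(ba)=\gamma v^{r-1}t_r(g).
\]
Then $\beta$ is invariant under cyclic shifts. Let $J(w)$ be the number of maximal runs of $a$'s when $w$ is written on a circle.

\begin{lemma}\label{lem:runs}
For a balanced word $w$ with $|w|=2k$ and $J(w)=j$, the value $\beta(w)=\beta_{k,j}$ depends only on $k$ and $j$. Moreover, for every $k\ge1$,
\begin{equation}\label{eq:binom}
\beta_{1,1}=\sum_{j=1}^k(-1)^{j-1}\binom{k-1}{j-1}\beta_{k,j}.
\end{equation}
\end{lemma}

\begin{proof}
For $u\ne\emptyset$, let $\Phi_u$ be the product of $\Delta_{r-1}$ and a chain spelling $u$ from $i$ to $i'$, and put $q(u)=\omega(\Phi_u;i,i')$. We claim that
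\begin{equation}\label{eq:q}
q(u)=\beta(ub)\qquad\text{whenever $ub$ is balanced.}
\end{equation}
For $u=a$, this follows from \eqref{eq:free}, because $\E[|y|^2\,\delta y]=\gamma$ by \eqref{eq:ibp}. For $|u|\ge3$, we have $q(u)=\hat g(\Phi_u\,\sigma(y_{ii'}))$. By \eqref{eq:ibp} and (i), the function $\sigma-\bar y$ is orthogonal to $1$, $y$ and $\bar y$. So Proposition \ref{prop:van}(A) allows us to replace $\sigma(y_{ii'})$ by $\overline{y_{ii'}}$, which closes the chain with the letter $b$. This proves \eqref{eq:q}.

Now let $u$ be balanced and nonempty. Lemma \ref{lem:ward} gives $q(ua)+q(ub^{-1})=q(au)+q(b^{-1}u)$. By \eqref{eq:q} and cyclic invariance, this reads
\[
\beta(uab)-\beta(uba)=\big(\mathbf 1_{\{u\text{ starts with }b\}}-\mathbf 1_{\{u\text{ ends with }b\}}\big)\,\beta(u).
\]
If the first and last letters of $u$ agree, then $uab$ and $uba$ have the same $J$ and the same $\beta$. Otherwise, one of these words has $J(u)$ runs and the other has $J(u)+1$ runs, and the value of $\beta$ on the former exceeds its value on the latter by $\beta(u)$.

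We now use induction on $k$. If the first assertion holds for $k-1$, then
\[
\beta(w)+\sum_{s=1}^{J(w)-1}\beta_{k-1,s}
\]
is unchanged when two adjacent letters of $w$ are exchanged. It is therefore constant on the balanced words of length $2k$. This proves the first assertion for $k$, and also shows that $\beta_{k-1,j}=\beta_{k,j}-\beta_{k,j+1}$ for $1\le j<k$. Iterating the last relation gives \eqref{eq:binom}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
For $k\ge2$, let $\mathcal H_{r,k}$ be the span of the monomials $\Delta_{r-1}C_w$, with $w$ balanced and $|w|=2k$. Let $\mathcal H_{r,1}$ be the span of $\Delta_r$. These spaces are mutually orthogonal, since their graphs are not isomorphic. From $\langle\Delta_r,\Delta_r\rangle=r!\,v^r$, we get
\begin{equation}\label{eq:k1}
\big\|\hat g|_{\mathcal H_{r,1}}\big\|^2=\frac{v^r}{r!}\,|t_r(g)|^2 .
\end{equation}

Let $k\ge2$, and fix $w$. Each of the $4k$ symmetries of the $2k$-gon is an isomorphism from $C_{w'}$ to $C_w$ for exactly one $w'$. A rotation contributes $1$ to the inner product. A reflection contributes $|\E[y^2]|^{2k}$, which is $1$ in the real case and $0$ in the complex case. So the rows of the Gram matrix of the monomials $\Delta_{r-1}C_w$ have sum $2k\gamma\,(r-1)!\,v^{r-1}$.

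There are $\frac{2k}{j}\binom{k-1}{j-1}^2$ balanced words with $|w|=2k$ and $J(w)=j$. Indeed, such a word with one marked run of $a$'s is specified by the starting position of that run and two compositions of $k$ into $j$ parts. By \eqref{eq:bessel}, the Cauchy--Schwarz inequality and \eqref{eq:binom},
\[
\gamma\,(r-1)!\,v^{r-1}\big\|\hat g|_{\mathcal H_{r,k}}\big\|^2\ge\sum_{j=1}^k\frac1j\binom{k-1}{j-1}^2|\beta_{k,j}|^2\ge\frac{|\beta_{1,1}|^2}{1+2+\dots+k}.
\]
Since $\sum_{k\ge2}\frac{2}{k(k+1)}=1$ and $\beta_{1,1}=\gamma v^{r-1}t_r(g)$, it follows that
\begin{equation}\label{eq:k2}
\sum_{k\ge2}\big\|\hat g|_{\mathcal H_{r,k}}\big\|^2\ge\frac{\gamma v^{r-1}}{(r-1)!}\,|t_r(g)|^2 .
\end{equation}
Adding \eqref{eq:k1} and \eqref{eq:k2} and summing over $r$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm}(a)}
Let $F_m(\Lambda_+)$ and $G_m(\Lambda_-)$ be real, centered and of variance one. By \eqref{eq:cov}, Proposition \ref{prop:sharp} and the Cauchy--Schwarz inequality,
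\[
\Big|\lim_m\E[F_mG_m]\Big|\le\sup_{r\ge1}\frac{|v-\gamma|^r}{v^{r-1}(v+\gamma r)}=\frac{|v-\gamma|}{v+\gamma}=|\rho|,
\]
where we used $|v-\gamma|\le v$. The functions and the ultrafilter were arbitrary. Hence $\limsup\MC(\Lambda_+,\Lambda_-)\le|\rho|$.

The lower bound concerns two linear statistics, whose joint CLT is the subject of \cite{JR3}. We derive what we need from the CLT for one block. Let $g_m=e^{\ii\theta Z_\pm}$ with $\theta\in\mathbb{R}$. Then
\[
\frac{\dot g_m}{2m}=\ii\theta g_m\cdot\frac1{2m}\sum_{\lambda\in\Lambda_\pm}\dot f(\lambda),\qquad \dot f(z)=\frac{d}{dt}\Big|_{t=0}f(e^tz).
\]
The function $\dot f$ is bounded and continuous, and it equals $2|z|^2$ on the unit disc. By the circular law, $\frac1{2m}\sum\dot f(\lambda)\to1/2$ in $L^2$. So Lemma \ref{lem:dil} gives $t_{r+1}(g)=\frac{\ii\theta}2t_r(g)$, while Lemma \ref{lem:iid}(b) gives $t_0(g)=e^{-\theta^2(v+\gamma)/8}$. Substituting into \eqref{eq:cov}, we find
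\[
\E\big[e^{\ii\theta Z_++\ii\theta'Z_-}\big]\to\exp\Big(-\frac{v+\gamma}{8}(\theta^2+\theta'^2)-\frac{v-\gamma}{4}\,\theta\theta'\Big).
\]
Thus $(Z_+,Z_-)$ converges in distribution to a Gaussian pair with correlation $\rho$. The fourth moments are bounded by Lemma \ref{lem:iid}(b), so $\Corr(Z_+,Z_-)\to\rho$. Replacing $Z_-$ by $-Z_-$ if $\rho<0$, we get $\liminf\MC(\Lambda_+,\Lambda_-)\ge|\rho|$. \qed

\subsection{Proof of Corollary \ref{cor}}
By Lemma \ref{lem:iid}(c), all eigenvalues have modulus at most $2$ with probability tending to one. So $\|\Lambda_-\|^2-m/2$ is tight, by Lemma \ref{lem:iid}(b). The variable $\sqrt{m/2}\;r(T_-)/\|\Lambda_-\|$ is a function of $\widetilde\Lambda_-$, and it differs from $r(T_-)$ by $O(1/m)$ in probability. This error is negligible on the scale $(m\ell_m)^{-1/2}$. By Theorem \ref{thm}(b) and Lemma \ref{lem:iid}(c), the rescaled spectral radii of $T_+$ and $T_-$ converge jointly to independent Gumbel variables. It remains to note that $r(M)=\max\{r(T_+),r(T_-)\}$. \qed

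\appendix
\section{}

\begin{lemma}\label{lem:iid}
Let $T=m^{-1/2}[y_{ij}]_{m\times m}$ have i.i.d.\ entries satisfying Condition \ref{cond}(i). Let $\lambda_1,\dots,\lambda_m$ be its eigenvalues, and let $v=\Var|y_{11}|^2$.
\begin{enumerate}[label=(\alph*)]
\item \cite{TV} The measure $\frac1m\sum_k\delta_{\lambda_k}$ converges weakly, in probability, to the uniform law on the unit disc.
\item \cite[Theorem 2.2]{CES1}, \cite[Theorem 2.2]{CES2} For $f$ as in Section \ref{sec:main}, we have $\E\sum_k f(\lambda_k)=m/2+O(1)$. The centered sum converges to $N(0,(v+\gamma)/4)$ in distribution and with all moments.
\item \cite[Theorem 2.2]{CEX} If $\K=\mathbb{C}$, then for every $t\in\mathbb{R}$,
\[
\PP\Big(r(T)\le1+\sqrt{\ell_m/(4m)}+t/\sqrt{4m\ell_m}\Big)\to\exp(-e^{-t}).
\]
\end{enumerate}
\end{lemma}

Part (b) is a special case of the cited theorems. For our $f$, the gradient term of their variance formula equals $\gamma/2$, the boundary term vanishes, and the fourth cumulant term equals $(v-\gamma)/4$.

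\begin{lemma}[\cite{V91}]\label{lem:circ}
The operator $cu=au+b^{-1}u$ has norm $2$, and $\tau(X)=\langle X\emptyset,\emptyset\rangle$ is a faithful trace on the von Neumann algebra that it generates. If $H$ is a $d\times d$ complex Ginibre matrix with entries of variance $1/d$, then $d^{-1}\E\Tr q(H,H^*)\to\tau(q(c,c^*))$ for every noncommutative polynomial $q$.
\end{lemma}

Finally, we verify the examples mentioned in Section \ref{sec:main}.

\begin{lemma}\label{lem:ex}
Let $x$ satisfy Condition \ref{cond}(i). Then (ii) and (iii) hold in the following cases.
\begin{enumerate}[label=(\alph*)]
\item $x$ has density $e^{-V}$, where $V\in C^1(\K)$, $\nabla V$ grows at most polynomially, and $V(x)/|x|^\alpha\to c\in(0,\infty)$ as $|x|\to\infty$ for some $\alpha>1$.
\item $x$ is uniform on $\{z\in\mathbb{C}:|z|\le\sqrt2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The densities $p_\pm$ are positive and Lipschitz, and $-\nabla p_\pm/p_\pm=\sqrt2\,\E[\nabla V(x)\mid y^\pm]$. So (ii) follows from Jensen's inequality. For (iii), write $s=(x+x')/\sqrt2$ and $t=(x-x')/\sqrt2$. For every $\epsilon>0$,
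\begin{gather*}
p_{+-}(s,t)\le C_\epsilon\, e^{-(c-\epsilon)(|x|^\alpha+|x'|^\alpha)},\\
p_+(s)p_-(t)\ge C_\epsilon^{-1}\exp\Big(-2(c+\epsilon)\Big(\Big|\frac{x+x'}2\Big|^\alpha+\Big|\frac{x-x'}2\Big|^\alpha\Big)\Big).
\end{gather*}
The second bound is obtained by integrating $p_{+-}$ over the unit ball in the other variable. By strict convexity and homogeneity, there is $\theta<1$ such that $|\frac{x+x'}2|^\alpha+|\frac{x-x'}2|^\alpha\le\theta(|x|^\alpha+|x'|^\alpha)$. Hence the integral in (iii) converges when $\epsilon$ is small.

(b) Here $p_+=p_-$ is proportional to the area of the intersection of two discs. Thus $p_\pm(s)$ is comparable to $(2-|s|)^{3/2}$ on $\{|s|<2\}$, and $|\nabla p_\pm(s)|\le C(2-|s|)^{1/2}$. This gives (ii). The density $p_{+-}$ is bounded, and $\min\{|s|,|t|\}\le\sqrt2$ on its support. So the integrand in (iii) is at most $Cp_{+-}(1/p_++1/p_-)$, whose integral is at most $8\pi C$.
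\end{proof}

\end{document}
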